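# Polynomial Accuracy Gains from Computational Differential Privacy in the Client/Server Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computational differential privacy asks that an individual's influence on the answer to a query be hidden only from efficient adversaries. Groce, Katz, and Yerukhimovich (TCC 2011) proved that, in the client/server setting, this relaxation does not reduce the $L_p$ error of queries with output in $\mathbb{R}^n$ when $n$ is constant. They left open the case of growing $n$. The separations found since then concern tasks whose utility function verifies a cryptographic proof.

We show that for growing $n$ the relaxation can reduce $L_p$ error by a polynomial factor. We assume one-way functions and non-interactive witness-indistinguishable proofs, both with quasi-polynomial security. We construct a query that an efficient, computationally private mechanism answers on every database with error $n^{o(1)}$ per coordinate. Every statistically private mechanism, *whatever its running time*, has average error $n^{1/4-o(1)}$ per coordinate on some database. For the task of averaging vectors, over a suitable distribution on databases, the gap is $n^{1/2-o(1)}$.

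## 1 Introduction

A server that holds sensitive data would like to answer numerical queries accurately without exposing any one record. Differential privacy [10, 9] makes the second requirement precise, and its cost is usually measured by the distance between the released answer and the true one. The standard definition protects against adversaries of unlimited power. *Computational* differential privacy [3, 17] protects only against efficient ones, and one may hope that it costs less.

When the data is split between two parties, it does [17, 16]. For a single server, Groce, Katz, and Yerukhimovich [13] gave evidence to the contrary. They considered queries with output in $\mathbb{R}^n$ for constant $n$, with error measured by a moment of an $L_p$ norm. They showed that a little extra noise makes any computationally private mechanism statistically private, at negligible cost in accuracy. They asked whether this extends to other queries, and noted that their proof does not cover growing $n$. Bun, Chen, and Vadhan [6] later extended it, with some loss in the parameters, to dimension logarithmic in the security parameter.

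Two separations have since been obtained in the client/server setting. Bun et al. [6] gave a task that is easy with computational privacy and hard for *efficient* statistically private mechanisms; an inefficient one can solve it. Ghazi, Ilango, Kamath, Kumar, and Manurangsi [12] gave a task that no statistically private mechanism can solve. They assume a form of differing-inputs obfuscation, keyless collision-resistant hashing, and witness-indistinguishable proofs.

In both works the mechanism must output a cryptographic proof, and the utility function verifies that proof. Neither says whether computational privacy ever gives a *more accurate answer to a numerical query* (see also [21, Section 10]). We show that it does, for exactly the error measures studied in [13].

### 1.1 Summary of Our Results

We use the indistinguishability-based definition, IND-CDP. We assume one-way functions and non-interactive witness-indistinguishable (NIWI) proofs, both secure against quasi-polynomial-size circuits. We use no obfuscation. The dimension $n$ equals the security parameter.

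1. Our first result (Theorem 2) concerns a linear query, the average of some vectors in the database. On an efficiently samplable distribution of databases, an efficient IND-CDP mechanism has error $n^{o(1)}$ in every coordinate. Every statistically private mechanism has average error $n^{1/2-o(1)}$ per coordinate.
2. Our main result (Theorem 3) concerns worst-case error, as in [13]. We give a query that an efficient IND-CDP mechanism answers on *every* database with error $n^{o(1)}$ in every coordinate. Every statistically private mechanism has average error $n^{1/4-o(1)}$ per coordinate on some database. The gap therefore holds in all $L_p$ norms at once.

In both results privacy holds for all pairs of adjacent databases, and our mechanism has $\epsilon=o(1)$. The lower bounds allow unbounded running time, any polylogarithmic $\epsilon$, and $\delta=1/n$.

The starting point is that pseudorandom noise has a short description. A server can add such noise to its data and prove that it did so. An efficient observer learns little, but an unbounded one can remove the noise. Attaching a witness-indistinguishable proof in order to defeat statistical privacy is an idea of [6, 12].

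The difficulty is that a distance in $\mathbb{R}^n$ cannot verify a proof. We overcome this in two steps. We first show that accuracy can enforce *linear equations* (Section 3). We then show that privacy itself forces the solution of these equations to be *sparse*, and that sparse solutions must encode valid proofs (Section 4). This gives a constant-factor gap, which we amplify in Section 5. Our lower bounds build on fingerprinting arguments [5, 7, 11, 18].

**Limitations of our results.** The query of Theorem 3 is non-linear and is designed for the separation. In Theorem 2 the query is natural, but the distribution is designed. We do not separate the two notions for the worst-case error of counting queries.

We also do not determine the best worst-case exponent. For root-mean-squared error and constant $\epsilon$ it is at most $1/2$, since an accurate IND-CDP mechanism bounds the sensitivity of the query and the Gaussian mechanism then applies. We show that it is at least $1/4$.

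## 2 (Computational) Differential Privacy

A database is a fixed-length list of entries, which we call *rows*. Two databases are *adjacent* if they differ in at most one row. The shape of the database and the query may depend on the security parameter $k$.

**Definition 1** *A mechanism $f$ is $(\epsilon,\delta)$-DP if $\Pr[f(D)\in S]\le e^{\epsilon}\Pr[f(D')\in S]+\delta$ for all adjacent $D,D'$ and all sets $S$.*

**Definition 2 (IND-CDP [17])** *A family $\{f_k\}$ is $\epsilon$-IND-CDP if, for all non-uniform polynomial-time $\mathcal A$ and all sequences of adjacent databases $D_k,D'_k$,*
$$\Pr[\mathcal A(f_k(D_k))=1]\le e^{\epsilon(k)}\Pr[\mathcal A(f_k(D'_k))=1]+\mathsf{negl}(k).$$

**Definition 3 (Average $(p,v)$-error [13])** *For $1\le p\le\infty$ and $v\ge1$, let $\sigma_{p,v}(q,D,f)=\mathbf E\,\|f(D)-q(D)\|_p^v$.*

A NIWI proof system for an NP relation has a one-message efficient prover and a deterministic efficient verifier, with no setup. It is perfectly complete and perfectly sound. Proofs of the same statement made from two different witnesses are indistinguishable.

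**Assumption 1** *There are one-way functions and NIWI proofs for NP with the following security. For every constant $c$ and all large security parameters $\kappa$, circuits of size $2^{\log^c\kappa}$ have advantage at most $2^{-\log^c\kappa}$.*

The assumption follows from quasi-polynomial hardness of the decisional linear problem in bilinear groups with verifiable descriptions [14]. It implies pseudorandom generators of any polynomial stretch with the same kind of security [15].

**Conventions.** Throughout, $n=k$ is sufficiently large, and
$$\kappa=\big\lceil 2^{(\log n)^{1/5}}\big\rceil,\qquad R=\kappa^2 .$$
We run the cryptographic primitives with parameter $\kappa$. By Assumption 1, adversaries of size $\mathsf{poly}(k)$ then have advantage $\mathsf{negl}(k)$. We use the following terms.

- A quantity is *small* if it is at most $2^{O(\log^4\kappa)}$. Small quantities are $n^{o(1)}$.
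- An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\kappa)}$. This survives a union bound over $\mathsf{poly}(n)$ events.
- A mechanism is *computationally private* if it is efficient and $O(1/\kappa)$-IND-CDP.
- A mechanism is *weakly private* if it is $(\kappa,1/n)$-DP. Its running time is unrestricted.

The rows of a database are grouped by position into *tables* of $R$ rows, numbered $0,\dots,R-1$. Real numbers are stored with $n$ bits on each side of the binary point, and efficient mechanisms sample their rounded outputs to within statistical distance $2^{-n}$. The slack in our accuracy bounds absorbs this rounding. In the lower bounds, rounding only reduces what the mechanism sees.

Computational privacy is preserved by efficient post-processing and by a constant number of adaptive compositions. It is also preserved when many mechanisms are run on disjoint sets of tables. These facts follow by the usual hybrid arguments, since a non-uniform adversary can run any efficient mechanism on either database.

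We need two standard tools. The first is the soundness half of a fingerprinting argument [7, 11].

**Lemma 1** *Let $\Omega$ be a random variable. Conditioned on $\Omega$, let $g$ be a vector of independent uniform signs or independent standard Gaussians. Let $D$ be a database determined by $(\Omega,g)$ in which, for each value of $\Omega$, at most one row depends on $g$. If $f$ is weakly private and $u$ is a function of $(\Omega,f(D))$, then*
$$\Pr\big[\,|\langle u,g\rangle|>\kappa\|u\|_2\,\big]\le 2/n .$$

*Proof.* Fix $\Omega$, and let $D'$ be built from an independent copy of $g$. If $u$ is computed from $f(D')$, it is independent of $g$, and the event has probability at most $2e^{-\kappa^2/2}$. The databases $D$ and $D'$ are always adjacent. So the true probability is at most $2e^{\kappa-\kappa^2/2}+1/n\le 2/n$. ∎

The second tool is a simple form of aggregation under agreement; compare [20].

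**Lemma 2** *Fix an efficiently computable metric and a radius $\rho$. Let $\mathcal N$ be computationally private when points at distance at most $2\rho$ are regarded as adjacent. Then there is a computationally private mechanism on lists $a_0,\dots,a_{R-1}$ that w.o.p. outputs $\mathcal N(a_0)$ whenever all the points are within distance $\rho$ of each other.*

*Proof.* Let $C$ count the ordered pairs $(i,i')$ with $a_i,a_{i'}$ within distance $\rho$. Changing one point changes $C$ by at most $2R$. Test whether $C+\mathrm{Lap}(2R\kappa)\ge0.95R^2$. If so, and if some $a_i$ is within distance $\rho$ of at least $0.8R$ of the points, output $\mathcal N(a_i)$ for the first such $i$. Otherwise output a fixed default value. The claimed behavior on agreeing inputs is immediate.

Consider two adjacent lists. If either has $C<0.9R^2$, both give the default w.o.p. Otherwise both have an index $i$ as above. The two selected points are within distance $\rho$ of a common unchanged point, and hence within $2\rho$ of each other. Privacy follows because the test is $(1/\kappa,0)$-DP. ∎

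## 3 From Linear Equations to Estimation

Here we turn the task of privately solving linear equations into the task of privately estimating a vector. Some equations are public, and others are contributed by individual rows.

**Definition 4** *A* linear problem *consists of the following objects, all efficiently computable or samplable and of size and magnitude $\mathsf{poly}(n)$.*

1. *A distribution on databases $D_0$.*
2. *A set of $M$ real variables, partitioned into (possibly empty) blocks, one for each table. We write $P_T$ for the projection onto the block of table $T$.*
3. *Public equations $H\psi=h$, where each row $H_j$ has $\|H_j\|_2\le1$ and $|h_j|\le1$.*
4. *For each possible row $z$ of a table $T$, a matrix $A(z)$ of fixed dimensions with $A(z)=A(z)P_T$.*

*A vector $a\in\mathbb R^M$ is* shared *in $D_0$ if there is a table in which every row $z$ satisfies $a=A(z)^{\top}u_z$ for some $\|u_z\|_2\le2$.*

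Informally, the goal is to find $\psi$ with $H\psi=h$ and $A(z)\psi\approx0$ for all rows $z$. A shared vector is an equation that every row of some table implies.

For $\kappa^2\le r\le n$, the *$r$-dimensional estimation problem* of a linear problem is the following distribution on pairs $(D,B)$. Draw $D_0$. Draw independent standard Gaussian matrices $G$, $\Gamma$, and $\Gamma_z$ (one for each row position), all with $r$ rows. Set
$$B=\sqrt r\,\Gamma h\in\mathbb R^r,\qquad G^*=G+\sqrt r\,\Gamma H .$$
Append to each row $z$ of each table $T$ the matrix
$$W_z=G^*P_T+\Gamma_zA(z).$$
Finally add a *target table* with rows $b_i=B+g_i$, where the $g_i$ are independent standard Gaussian vectors. The result is $D$, and the goal is to estimate $B$.

The intuition is as follows. If $H\varphi=h$ then $G^*\varphi=B+G\varphi$, which is close to $B$. If also $A(z)\varphi\approx0$, then the rows of table $T$ nearly agree on the value $G^*P_T\varphi$, so this value can be released with little noise. Conversely, an accurate private estimate must be correlated with $G$, and the correlations form a solution. The next two lemmas make this precise.

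**Lemma 3** *Fix a set $\mathcal T$ of tables and numbers $\rho_T\ge1$ for $T\in\mathcal T$. There is a mechanism $\mathsf{Est}(D,\varphi)$ that reads only these tables and is computationally private for every $\varphi$. Fix $D_0$ and a vector $\varphi$ of norm $\mathsf{poly}(n)$, supported on the blocks of $\mathcal T$. Suppose that $H\varphi=h$, and that $\|A(z)\varphi\|_2\le\rho_T/\sqrt r$ for every row $z$ of every $T\in\mathcal T$. Then w.o.p.*
$$\|\mathsf{Est}(D,\varphi)-B\|_\infty\le2\kappa^3\Big(\|\varphi\|_2+\sum_{T\in\mathcal T}\rho_T\Big).$$

*Proof.* For each $T$, apply Lemma 2 to the points $W_z\varphi$, with the Euclidean metric and radius $5\rho_T$. Let $\mathcal N$ add Gaussian noise of standard deviation $\kappa^2\rho_T$ to each coordinate. This is $(1/\kappa,e^{-\Omega(\kappa)})$-DP for sensitivity $10\rho_T$. Output the sum of the results.

Under the hypothesis, w.o.p. $\|\Gamma_zA(z)\varphi\|_2\le2\rho_T$ for all $z$, so the points of each table agree. The output is then $B+G\varphi$ plus, for each table, one term $\Gamma_zA(z)\varphi$ and the added noise. W.o.p. the coordinates of these three kinds of error are at most $\kappa\|\varphi\|_2$, $2\rho_T$, and $\kappa^3\rho_T$, respectively. ∎

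**Lemma 4** *Let $f$ be weakly private with output in $\mathbb R^r$. Define*
$$\Delta=f(D)-B,\qquad K=\|\Delta\|_2/\sqrt r,\qquad \psi=G^{\top}\Delta/r,\qquad \xi=c_0\kappa^3(K+1)/\sqrt r,$$
*where $c_0$ is a sufficiently large constant. Then the randomized map $D_0\mapsto\psi$ is weakly private. Moreover, each of the following fails with probability $O(R/n)$.*

1. *For a given public equation $j$: $|H_j\psi-h_j|\le\xi$.*
2. *For a given vector $a=a(D_0)$ with $\|a\|_2\le1$: if $a$ is shared, then $|\langle a,\psi\rangle|\le\xi$.*
3. *If $r\ge M$, then $\|\psi\|_2\le3K$.*

*Proof.* Once the Gaussians are fixed, adjacent databases $D_0$ give adjacent databases $D$, and $\psi$ is a function of $f(D)$. This proves weak privacy.

Now condition on $D_0$. The $r$ coordinates of the construction are independent, and within a coordinate all the variables of the construction are jointly Gaussian. Covariances below refer to a single coordinate.

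For the first claim, let $\Gamma^{(j)}$ be column $j$ of $\Gamma$, and put
$$\zeta=GH_j^{\top}-\Gamma^{(j)}/\sqrt r+h_j\sum_ig_i .$$
Its variance is at most $R+2$. Its covariance with $G^*$ is $H_j-H_j=0$, and its covariance with each $b_i$ is $-h_j+h_j=0$. It does not involve the $\Gamma_z$. So $\zeta$ is independent of $(f(D),b_0)$. Using $\Delta=(f(D)-b_0)+g_0$, we have
$$rH_j\psi=\langle\zeta,g_0\rangle+\langle\zeta,f(D)-b_0\rangle+\frac{\langle\Gamma^{(j)},\Delta\rangle}{\sqrt r}-h_j\sum_i\langle g_i,\Delta\rangle .$$
We bound the four terms in turn.

- The first is a sum of $r$ independent products of Gaussians, each of mean $h_j$. By Bernstein's inequality it is $rh_j\pm O(\kappa^2\sqrt r)$ w.o.p.
- W.o.p. $\|f(D)-b_0\|_2\le(K+2)\sqrt r$. By independence, the second term is then $O(\kappa^2(K+1)\sqrt r)$ w.o.p.
- The third is at most $2K\sqrt r$ in absolute value w.o.p., by Cauchy–Schwarz.
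- Each $g_i$ affects one row and is independent of $B$. By Lemma 1, the fourth term is at most $R\kappa K\sqrt r$ in absolute value, except with probability $2R/n$.

Dividing by $r$ proves the first claim.

For the second claim, suppose $a$ is shared through table $T$, so that $a=P_Ta$. Put
$$\zeta=Ga-\sum_{z\in T}\Gamma_zu_z .$$
Its variance is at most $1+4R$. Its covariance with $W_z$ is $a-A(z)^{\top}u_z=0$ for $z\in T$, and is $P_{T'}a=0$ for rows of any other table $T'$. It does not involve $\Gamma$ or the $g_i$. So $\zeta$ is independent of $\Delta$, and w.o.p. $|\langle\zeta,\Delta\rangle|=O(\kappa^2K\sqrt r)$.

Next apply Lemma 1 with $g=\Gamma_z$ and $u=\Delta u_z^{\top}$. Except with probability $2R/n$, we get $|\langle\Gamma_zu_z,\Delta\rangle|\le2\kappa K\sqrt r$ for all $z\in T$. The second claim follows from
$$r\langle a,\psi\rangle=\langle\zeta,\Delta\rangle+\sum_{z\in T}\langle\Gamma_zu_z,\Delta\rangle .$$

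The third claim holds because, for $M\le r$, the operator norm of $G$ is at most $3\sqrt r$ w.o.p. ∎

## 4 A Constant-Factor Separation

We now build a linear problem that can be solved with computational privacy but not with statistical privacy. It yields the following theorem.

**Theorem 1** *Under Assumption 1, there are small integers $r,E$ with $\kappa^3\le E\le\sqrt r$, and a linear problem of small size with $\|h\|_2\le1$, whose $r$-dimensional estimation problem has the following properties.*

1. *Some computationally private $f$ has $\|f(D)-B\|_\infty\le E$ w.o.p.*
2. *Every weakly private $f$ has $\|f(D)-B\|_\infty\le5E$ with probability at most $n^{-1+o(1)}$.*

We first explain the idea. One table holds nearly identical copies of a random sign vector $x_0$. The intended solution describes a vector $y$ equal to $x_0$ plus pseudorandom noise, along with a locally checkable string $\Pi$ certifying that $y$ has this form. One equation requires $y$ to be correlated with $x_0$.

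The variables are indicators of short partial assignments to $\Pi$, as in the Sherali–Adams hierarchy [19]. Such equations may have fractional solutions that correspond to no proof at all. To exclude these, we require anyone who uses a partial assignment on a set $S$ to report a fact about a corresponding column of a private table $T_S$. The honest server uses one assignment on each $S$, so it inspects one column of each table. No weakly private mechanism can report on many columns. Its solution must therefore be sparse, and we show that it is then close to a combination of a few certified vectors. Removing the pseudorandom noise from these vectors reveals too much about $x_0$.

### 4.1 The Tables

We use the following parameters, all polynomial in $\kappa$:
$$\mu=\kappa^{26},\quad m=4\mu R,\quad \tau=4m\kappa^2,\quad w=\tau^2\kappa\mu,\quad Q=8\tau mw,\quad N=\mu Q,\quad \ell=256\kappa^{10}.$$
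We also set $d=\lceil1000\ln\ell\rceil$ and $t=2(d+1)^2$.

There are two kinds of table. Both are variants of the Boneh–Shaw code [5], and the first is heavily padded with constant columns as in [18].

The *data table* has $N$ columns, each with an independent uniform label $\theta\in\mathbb Z_Q$. The entry in row $i$ is $+1$ if $(\theta+i)\bmod Q<Q/2$, and $-1$ otherwise. Call the rows $x_0,\dots,x_{R-1}$, and note that $x_0$ is uniform in $\{\pm1\}^N$. Fewer than $2R$ labels give non-constant columns. W.o.p. each label occurs at most $2\mu$ times, and then any two rows differ in at most $m$ columns.

In an *index table*, each column has an independent uniform label $\theta\in\mathbb Z_{4R}$. The entry in row $i$ is $\lfloor((\theta+i)\bmod4R)/R\rfloor\in\mathbb Z_4$. Each column contains either one symbol or two consecutive symbols.

**Lemma 5** *Consider a weakly private mechanism run on a database of independent tables of these two kinds. Each of the following fails with probability at most $\mathsf{poly}(\kappa)/n$.*

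1. *If it outputs $u\in[-1,1]^N$, then $|\langle u,x_0\rangle|\le\kappa^3N/\sqrt\mu$.*
2. *Fix an index table and a symbol $o\in\mathbb Z_4$. If it outputs a set $\Lambda$ of columns of this table, then either $|\Lambda|\le\ell/4$ or some column in $\Lambda$ is constantly $o$.*

*Proof.* For the first claim, let $s_\theta$ be the sum of the entries of $u$ over the columns with label $\theta$. Suppose the labels $\theta\ne\theta'$ give columns that differ in at most one row. Condition on which columns have a label in $\{\theta,\theta'\}$, and on all other labels. The remaining choices are uniform signs that affect at most one row. So Lemma 1 gives $|s_\theta-s_{\theta'}|\le2\kappa\sqrt\mu$.

The distinct column patterns form a cycle of length $2R$ in which neighbors differ in one row. Hence any two labels are joined by at most $R$ such steps. Therefore
$$|\langle u,x_0\rangle|=\Big|\sum_{\theta<Q/2}(s_\theta-s_{\theta+Q/2})\Big|\le QR\kappa\sqrt\mu=\kappa^3N/\sqrt\mu .$$

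For the second claim, let $s_\theta$ count the columns in $\Lambda$ with label $\theta$. Labels $\theta$ and $\theta+1$ give columns that differ in one row, so in the same way $|s_\theta-s_{\theta+1}|\le\kappa\sqrt{|\Lambda|}$. If no column in $\Lambda$ is constantly $o$, then $s_{oR}=0$. Thus every $s_\theta$ is at most $2R\kappa\sqrt{|\Lambda|}$. Summing gives $|\Lambda|\le8\kappa^5\sqrt{|\Lambda|}$, that is, $|\Lambda|\le\ell/4$. ∎

### 4.2 Certified Pseudorandom Noise

Let $\chi$ be the distribution on integers $j\in[-\tau,\tau]$ with probability proportional to $e^{-|j|/(4m\kappa)}$. Divide $[N]$ into segments of length $w$. Given a list $s$ of $\kappa$-bit seeds, one per segment, define $\mathsf{noise}(s)\in[-\tau,\tau]^N$ as follows. Expand each seed with the pseudorandom generator, and use the result as coins to draw $w$ samples from $\chi$.

There are $2^{\kappa N/w}$ lists $s$. For each of them, Hoeffding's inequality bounds the probability that $|\langle\mathsf{noise}(s),x_0\rangle|>2N/\sqrt\mu$ by $2e^{-2\kappa N/w}$. So w.o.p.
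$$|\langle\mathsf{noise}(s),x_0\rangle|\le2N/\sqrt\mu\qquad\text{for all }s. \tag{1}$$

Call $y\in\mathbb Z^N$ *structured* if $\|y\|_\infty\le\tau+1$ and there are $u\in\{\pm1\}^N$ and $s$ such that $y=u+\mathsf{noise}(s)$ outside at most $2m$ segments. This is an NP statement of size $\mathsf{poly}(\kappa)$. Its witness consists of $u$, $s$, and the set of exceptional segments.

**Lemma 6** *On input $u\in\{\pm1\}^N$, let $\mathcal N$ choose $s$ uniformly and output $y=u+\mathsf{noise}(s)$ with a NIWI proof that $y$ is structured. Then $\mathcal N$ is computationally private when inputs at Hamming distance at most $2m$ are regarded as adjacent.*

*Proof.* Fix two such inputs $u,u'$. They differ within a set $U$ of at most $2m$ segments. We modify $\mathcal N$ on either input in two steps.

First, make the proof from the witness that declares $U$ exceptional and has fixed dummy values for the signs and seeds in $U$. This change is undetectable by witness indistinguishability. The seeds in $U$ are now used only to generate noise. So, second, we may replace the noise in $U$ by true samples from $\chi$.

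After these changes, the two outputs arise by applying the same randomized map to $y|_U$. The two distributions of $y|_U$ are shifts of a product of copies of $\chi$, and the shifts differ by at most $4m$ in $L_1$ norm. Their probabilities agree within a factor $e^{1/\kappa}$, apart from mass $e^{-\Omega(\kappa)}$ at the truncation boundary. ∎

We next make the proof locally checkable, using PCPs of proximity.

**Fact 1 ([8]; see also [4])** *There is a polynomial-time verifier that, given a circuit $C(\cdot,\cdot)$, tosses $O(\log|C|)$ coins and non-adaptively reads $O(1)$ bits of strings $c$ and $\pi$, with the following properties.*

1. *From $c$ and a witness $\omega$ with $C(c,\omega)=1$, one can compute in polynomial time a string $\pi$ that is always accepted.*
2. *If $(c,\pi)$ is accepted with probability greater than $1/2$, then $c$ is within relative distance $1/100$ of some $c'$ for which $C(c',\cdot)$ is satisfiable.*

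(The version with a witness follows from the usual one by repeating $c$ until it makes up half of the input.)

Fix an efficient systematic binary code of polynomial length and relative distance at least $1/4$. Let $c(y)\in\{0,1\}^L$ encode the binary representations of the numbers $y_l+\tau+1$. Thus each $y_l$ is an affine function of the bits of $c(y)$, whose coefficients have total absolute value $O(\tau)$.

For $I\subseteq[L]$ with $|I|\le d+1$ and $\gamma\in\{0,1\}^I$, let $C_{I,\gamma}(c,\omega)$ be the circuit that checks three things: that $c=c(y)$ for some $y$, that $\omega$ is an accepted NIWI proof that $y$ is structured, and that $c|_I=\gamma$. From the output of $\mathcal N$ alone one can compute
$$\Pi=\big(c(y),(\pi_I)_I\big),$$
where $\pi_I$ is the proof from Fact 1 for $C_{I,c(y)|_I}$, padded to a fixed length. The length of $\Pi$ is $2^{O(\log^2\kappa)}$.

A partial assignment $\alpha$ to the positions of $\Pi$ is *admissible* if its domain has size at most $t$ and it contains no rejecting view. A rejecting view consists of a set $I\subseteq\operatorname{dom}\alpha$ as above and coins on which the verifier for $C_{I,\alpha|_I}$, run on $(c,\pi_I)$, reads only assigned positions and rejects. Every restriction of an honest $\Pi$ to at most $t$ positions is admissible. Since $t=O(\log^2\kappa)$, the number of admissible assignments is small.

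The next lemma says that a sparse, extendable family of admissible assignments is explained by a few structured vectors.

**Lemma 7** *Let $\mathcal H$ be a family of admissible assignments with the following two properties.*

1. *Each $\alpha\in\mathcal H$ has an extension in $\mathcal H$ to every set $S\supseteq\operatorname{dom}\alpha$ with $|S|\le t$.*
2. *For every $S$, the set $\mathcal F_S=\{\alpha|_S:\alpha\in\mathcal H,\ S\subseteq\operatorname{dom}\alpha\}$ has at most $\ell$ elements.*

*Then there is a set $\mathcal Y$ of fewer than $4\ell$ structured vectors such that every $\alpha\in\mathcal H$ with $\operatorname{dom}\alpha\subseteq[L]$ and $|\operatorname{dom}\alpha|\le d+1$ agrees with $c(y)$ for some $y\in\mathcal Y$. Moreover, for a random $d$-subset $I$ of $[L]$, the strings $c(y)|_I$ for $y\in\mathcal Y$ are distinct with probability $1-o(1)$.*

The lemma is related to the combinatorial gap theorem of Barto and Kozik [2], and its proof uses conditioning in the spirit of [1]. We give the proof in Appendix A.

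### 4.3 The Equations

The database $D_0$ consists of independent tables. There is one data table. For each set $S$ of at most $t$ positions of $\Pi$, there is an index table $T_S$ whose columns are indexed by $\{0,1\}^S$.

The variables are as follows.

- $\psi(\alpha)$ for each admissible $\alpha$. For other $\alpha$ we read $\psi(\alpha)$ as $0$.
- $\psi(\alpha,S,o)$ for each admissible $\alpha$, each $S\subseteq\operatorname{dom}\alpha$, and each $o\in\mathbb Z_4$.
- A vector $\hat y=(\hat y_1,\dots,\hat y_N)$.
- $\psi'(\gamma)$ for each assignment $\gamma$ to a $d$-subset of $[L]$.

The variables $\psi(\alpha,S,o)$ form the block of $T_S$, and all others belong to the data table. The number $M$ of variables is small, and it exceeds the number of tables. Put $Z=2\tau M$ and $E=8\kappa^3Z$.

The public equations are the following.

- **(E1)** $\psi(\emptyset)=1$.
- **(E2)** For $S\supseteq\operatorname{dom}\alpha$ with $|S|\le t$, $\psi(\alpha)$ is the sum of $\psi(\alpha')$ over the extensions $\alpha'$ of $\alpha$ to $S$.
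- **(E3)** $\psi(\alpha)=\sum_o\psi(\alpha,S,o)$ for $S\subseteq\operatorname{dom}\alpha$.
- **(E4)** $\hat y_l$ equals the affine expression for $y_l$, with bit $j$ replaced by $\psi(j\mapsto1)$ and the constant $1$ replaced by $\psi(\emptyset)$.
- **(E5)** $\psi'(\gamma)=Z\binom Ld^{-1/2}\psi(\gamma)$.

We divide them all by one small number $\Theta\ge1$ to meet the normalization in Definition 4. The purpose of (E5) is to make a bound on $\|\psi\|_2$ into a strong bound on the values $\psi(\gamma)$.

For a row $z$ of $T_S$, let $A(z)$ be the projection onto those variables $\psi(\alpha,S,o)$ for which $z$ has the symbol $o$ in column $\alpha|_S$. For a row $x$ of the data table, let
$$A(x)\psi=\lambda\cdot\big(\langle x,\hat y\rangle-N\psi(\emptyset),\ \ 2\sqrt m\,\hat y\big),\qquad\lambda=\frac{Z\sqrt\mu}{4N\sqrt r}.$$
Define $a$ by $\langle a,\psi\rangle=\lambda(\langle x_0,\hat y\rangle-N\psi(\emptyset))$. When the rows of the data table are within Hamming distance $m$, the vector $a$ is shared: for row $x_i$ use the coefficients $(1,(x_0-x_i)/(2\sqrt m))$.

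It remains to choose $r$. Put
$$\eta_j=3^{-j}/(\kappa\tau),\qquad \xi_0=c_0\kappa^3(5E+1)/\sqrt r,\qquad \xi_1=\Theta\xi_0 .$$
Take $r\ge E^2$ large enough that $\|a\|_2\le1$ and $\xi_1\le\eta_t/6$. None of $E,\Theta,\eta_t$ depends on $r$, so a small $r$ suffices. Note that $r\ge M$.

### 4.4 Proof of Theorem 1

*The mechanism.* Apply Lemma 2 to the sign vectors in the data table, with Hamming radius $m$ and the algorithm of Lemma 6. W.o.p. this gives $y=x_0+\mathsf{noise}(s)$ and a proof. From these compute $\Pi$.

For each $S$, count the four symbols in column $\Pi|_S$ of $T_S$, and add $\mathrm{Lap}(2\kappa)$ to each count. Let $o_S$ be $2$ plus the symbol with the largest noisy count. W.o.p. that symbol occurs in the column, and so $o_S$ does not.

Define $\varphi$ as follows. Let $\varphi(\alpha)=1$ if $\alpha$ agrees with $\Pi$, and $\varphi(\alpha)=0$ otherwise. Let $\varphi(\alpha,S,o)$ be $\varphi(\alpha)$ if $o=o_S$, and $0$ otherwise. Set $\hat y=y$, and define the remaining variables by (E5). Output $\mathsf{Est}(D,\varphi)$, with $\rho_T=Z$ for the data table and $\rho_T=1$ for the index tables.

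The mechanism composes three computationally private stages, so it is computationally private. W.o.p. $\varphi$ satisfies the public equations, has norm at most $2Z$, and has $A(z)\varphi=0$ for all rows of index tables. For the data table, (1) gives
$$|\langle x_i,y\rangle-N|\le2m(\tau+1)+2N/\sqrt\mu\le3N/\sqrt\mu ,$$
and the choice of $N$ gives $2\sqrt m\,\|y\|_2\le N/\sqrt\mu$. Hence $\|A(x_i)\varphi\|_2\le Z/\sqrt r$. By Lemma 3, the error is at most $2\kappa^3\cdot4Z=E$ w.o.p.

*The lower bound.* Let $f$ be weakly private, and let $\psi$ be the vector from Lemma 4. Below we define sets $\Lambda_{S,o}$ and a vector $u$ from $\psi$ alone, taking $u=0$ if its construction fails. They are therefore weakly private functions of $D_0$. Except with probability $n^{-1+o(1)}$, all of the following hold:

- the rows of the data table are within distance $m$, and (1) holds;
- the conclusions of Lemma 4 hold for the norm, every public equation, every coordinate unit vector, and $a$;
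- the conclusions of Lemma 5 hold for $u$ and all the $\Lambda_{S,o}$.

Assume these, and suppose that $\|f(D)-B\|_\infty\le5E$. We derive a contradiction.

Since $K\le5E$, equations (E1)–(E5) hold to within $\xi_1$, and $\|\psi\|_2\le15E$. Since $a$ is shared and $\xi_0/\lambda=O(\kappa^6N/\sqrt\mu)$, we also have
$$\langle x_0,\hat y\rangle=(1\pm o(1))N. \tag{2}$$

Call $\alpha$ *heavy* if $|\psi(\alpha)|\ge\eta_{|\operatorname{dom}\alpha|}$. We check that the heavy assignments satisfy the hypotheses of Lemma 7. For $j<t$ we have $2\eta_{j+1}+\xi_1\le\eta_j$. So, by (E2), a heavy assignment on $j$ positions has a heavy extension to any one further position. Iterating gives the first property.

For the second, let
$$\Lambda_{S,o}=\{\alpha|_S:\ |\psi(\alpha,S,o)|>\xi_1\}.$$
If column $\alpha|_S$ of $T_S$ is constantly $o$, then the unit vector of the variable $\psi(\alpha,S,o)$ is shared, and so $|\psi(\alpha,S,o)|\le\xi_1$. Thus no column in $\Lambda_{S,o}$ is constantly $o$, and Lemma 5 gives $|\Lambda_{S,o}|\le\ell/4$. If $\alpha$ is heavy and $S\subseteq\operatorname{dom}\alpha$, then by (E3) some $o$ has $|\psi(\alpha,S,o)|\ge(\eta_t-\xi_1)/4>\xi_1$. Hence $|\mathcal F_S|\le\ell$.

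Let $\mathcal Y$ be the set given by Lemma 7. By (E5) and the bound on $\|\psi\|_2$, the average of $\sum_{\gamma\in\{0,1\}^I}\psi(\gamma)^2$ over $d$-subsets $I$ is $O(\kappa^6)$. So we can fix an $I$ for which this sum is $O(\kappa^6)$ and the strings $c(y)|_I$ are distinct. Put $\beta_y=\psi(c(y)|_I)$. By Cauchy–Schwarz,
$$\sum_{y\in\mathcal Y}|\beta_y|\le\sqrt{4\ell}\cdot O(\kappa^3)\le\kappa^9. \tag{3}$$

We now show that $\hat y$ is close to $\sum_y\beta_y\,y$. Fix $j\in[L]$. By (E2) with $S=I\cup\{j\}$, the value $\psi(j\mapsto1)$ is within $\xi_1$ of a sum with one term for each $\gamma\in\{0,1\}^I$. That term is $\psi(\gamma\cup\{j\mapsto1\})$, or $0$ if $\gamma$ sets $j$ to $0$. There are two cases.

- If $\gamma$ is not of the form $c(y)|_I$ with $y\in\mathcal Y$, then no extension of $\gamma$ to $j$ is heavy. The term is at most $\eta_d$ in absolute value.
- If $\gamma=c(y)|_I$, then an extension that disagrees with $c(y)_j$ is not heavy. By (E2), the term is within $\eta_d+\xi_1$ of $\beta_yc(y)_j$.

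Summing over the $2^d$ strings $\gamma$ gives $\psi(j\mapsto1)=\sum_y\beta_yc(y)_j\pm3\eta_0$. In the same way, $\psi(\emptyset)=\sum_y\beta_y\pm3\eta_0$. So (E4) yields
$$\Big\|\hat y-\sum_{y\in\mathcal Y}\beta_y\,y\Big\|_\infty=O(\tau\eta_0)=O(1/\kappa). \tag{4}$$

Each $y\in\mathcal Y$ is structured. Find a witness $(u_y,s_y)$ for it by exhaustive search, and put $u=\kappa^{-9}\sum_y\beta_yu_y$. By (3), $u\in[-1,1]^N$. The exceptional segments change an inner product with $x_0$ by at most $2mw\cdot4\tau\le N/\sqrt\mu$. Together with (1), this gives $|\langle x_0,y-u_y\rangle|\le3N/\sqrt\mu$. Combining (3), (4), and Lemma 5, we obtain
$$|\langle x_0,\hat y\rangle|\le\kappa^9|\langle x_0,u\rangle|+3\kappa^9N/\sqrt\mu+O(N/\kappa)=O(N/\kappa).$$
This contradicts (2). ∎

## 5 Polynomial Gains from Computational Differential Privacy

Theorem 1 gives a gap of only a factor of five. However, "output a number close to $B_j$" is again a linear problem: put total weight one on the candidate answers, and weight zero on those far from $B_j$. The honest server satisfies these equations *exactly*. So we can apply Section 3 a second time, in a much higher dimension, without increasing its error. The lower bound grows as the square root of that dimension.

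For the worst-case result we will need several independent ways of estimating the same vector, so we work with $J$ copies of the problem.

**Lemma 8** *Let $1\le J\le\lceil n^{1/4}\rceil$ and $V=\kappa\sqrt n/J$. Under Assumption 1, there are an $n$-dimensional estimation problem $(D,B)$ and a small number $E'$ with the following properties.*

1. *There are computationally private mechanisms $Y_1,\dots,Y_J$, reading disjoint sets of tables and with outputs in $[-V,V]^n$, such that w.o.p. $\|Y_\nu(D)-B\|_\infty\le E'$ for all $\nu$.*
2. *Every weakly private $f$ has $\|f(D)-B\|_1\ge n^{3/2-o(1)}/J$ with probability $1-o(1)$.*

*Proof.* Take $J$ independent copies $(D^\nu,B^\nu)$ of the problem in Theorem 1. We define a linear problem on the database $(D^1,\dots,D^J)$. For copy $\nu$ there are variables $\psi(\nu)$ and $\psi(\nu,j,o)$, where $j\in[r]$ and $o$ is an integer with $|o|\le r$. They form the block of the target table of $D^\nu$. The public equations are
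$$\frac1J\sum_\nu\psi(\nu)=\frac1J,\qquad\frac1r\Big(\sum_o\psi(\nu,j,o)-\psi(\nu)\Big)=0\quad\text{for all }\nu,j.$$
For a row $b$ of the target table of $D^\nu$, let $A(b)$ be the projection onto the variables $\psi(\nu,j,o)$ whose value $o$ differs from the $j$th coordinate of $b$ by more than $3E$.

Let $(D,B)$ be the $n$-dimensional estimation problem of this linear problem. The coordinates of $B$ have variance $n/J^2$, so $\|B\|_\infty\le V$ w.o.p. Also, w.o.p. $\|B^\nu\|_\infty\le\kappa\sqrt r$, and each row of the target table of $D^\nu$ is within $\kappa$ of $B^\nu$ in every coordinate.

The mechanism $Y_\nu$ runs the mechanism of Theorem 1 on $D^\nu$ and rounds the result to integers $o_1,\dots,o_r\in[-r,r]$. It lets $\varphi$ be $1$ at $\psi(\nu)$ and at each $\psi(\nu,j,o_j)$, and $0$ elsewhere. This satisfies the public equations, and w.o.p. $A(b)\varphi=0$ for all rows $b$. It then runs $\mathsf{Est}$ on the target table of $D^\nu$ with radius parameter $1$, and clips the result to $[-V,V]^n$. Lemma 3 gives the first claim with $E'=2\kappa^3(\sqrt{r+1}+1)$.

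For the second claim, clip the output of $f$ to $[-V,V]^n$, which w.o.p. does not increase its error. Apply Lemma 4 to all public equations and all coordinate unit vectors. The total failure probability is at most $Jn^{-1+o(1)}$. Suppose that
$$K\le K_0:=\frac{\sqrt n}{J\kappa^4r^3}.$$
Then $\xi\le1/(Jr^3)$. The first public equation gives $\sum_\nu\psi(\nu)\ge1/2$, so some $\nu$ has $\psi(\nu)\ge1/(2J)$. For each $j$, let $o^\nu_j$ maximize $|\psi(\nu,j,o)|$. By the other public equations, this maximum is at least $1/(4J(2r+1))>\xi$. So the corresponding unit vector is not shared. This means that $o^\nu_j$ is within $3E$ of the $j$th coordinate of some row of the target table of $D^\nu$. Hence $\|o^\nu-B^\nu\|_\infty\le5E$.

For each fixed $\nu$, the map $D^\nu\mapsto o^\nu$, which samples the other copies itself, is weakly private. By Theorem 1 and a union bound over $\nu$, we conclude that $\Pr[K\le K_0]\le Jn^{-1+o(1)}=o(1)$. Finally, if $K>K_0$ then
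$$\|\Delta\|_1\ge\frac{\|\Delta\|_2^2}{2V}\ge\frac{nK_0^2}{2V}=\frac{n^{3/2-o(1)}}J. \qquad ∎$$

Taking $J=1$ gives our first result.

**Theorem 2** *Let $q(D)\in\mathbb R^n$ be the average of the rows of a designated table. Under Assumption 1, there is an efficiently samplable distribution on databases with the following properties.*

1. *An efficient $o(1)$-IND-CDP mechanism has $\|f(D)-q(D)\|_\infty\le n^{o(1)}$ with probability $1-\mathsf{negl}(k)$.*
2. *Every $(\kappa,1/n)$-DP mechanism has $\frac1n\|f(D)-q(D)\|_1\ge n^{1/2-o(1)}$ with probability $1-o(1)$.*

*Proof.* Use Lemma 8 with $J=1$, and designate the target table of the $n$-dimensional problem. W.o.p. $\|q(D)-B\|_\infty\le\kappa$. ∎

### 5.1 Statement and Proof of the Main Result

On an arbitrary database the estimates $Y_\nu$ need not agree. We define the query so that it fades to zero as they cease to agree. One row affects only one of the $J$ estimates, so the level of agreement can be privately measured to within about $1/J$. This costs an error of about $V/J\approx\sqrt n/J^2$, which is why we take $J\approx n^{1/4}$.

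**Theorem 3** *Under Assumption 1, there are queries $q_k$ with output in $\mathbb R^n$, where $n=k$, such that the following hold for every fixed $p\in[1,\infty]$ and $v\ge1$.*

1. *There is an efficient $o(1)$-IND-CDP mechanism $\{f_k\}$ such that, for every database $D$,*
$$\sigma_{p,v}(q_k,D,f_k)^{1/v}\le n^{1/p+o(1)}.$$
2. *For every $(\kappa,1/n)$-DP mechanism $F$, efficient or not, there is a database $D$ with*
$$\sigma_{p,v}(q_k,D,F)^{1/v}\ge n^{1/p+1/4-o(1)}.$$

*Moreover, $q_k(D)$ can be computed to any inverse-polynomial accuracy in probabilistic polynomial time.*

*Proof.* Apply Lemma 8 with $J=\lceil n^{1/4}\rceil$. For any database $D$, let $Y_1,\dots,Y_J,Y'_1,\dots,Y'_J$ denote independent runs of the $J$ mechanisms on $D$, two of each. Let $\mathsf{med}$ be the coordinate-wise median of $Y_1,\dots,Y_J$. Define
$$\mathsf{agr}(D)=\frac1{J^2}\sum_{\nu,\nu'}\Pr\big[\|Y_\nu-Y'_{\nu'}\|_\infty\le2E'\big].$$
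Let $\mathsf{gate}(x)$ be $0$ for $x\le0.9$, be $1$ for $x\ge0.95$, and be linear in between. The query is
$$q_k(D)=\mathsf{gate}(\mathsf{agr}(D))\cdot\mathbf E[\mathsf{med}].$$
Both factors can be approximated by sampling.

The mechanism $f_k$ first estimates $\mathsf{agr}(D)$ by averaging the fraction of agreeing pairs over $n$ independent repetitions. For any fixed coins, changing one row affects the runs of at most one index $\nu$. It therefore changes the estimate by at most $2/J$. Adding $\mathrm{Lap}(2\kappa/J)$ gives a $(1/\kappa,0)$-DP value $\hat a$. The mechanism then computes $\mathsf{med}$ from fresh runs and outputs $\mathsf{gate}(\hat a)\cdot\mathsf{med}$. Since the $Y_\nu$ read disjoint tables, $f_k$ is computationally private.

Fix any $D$. W.o.p. $|\hat a-\mathsf{agr}(D)|\le3\kappa^2/J$. So using $\hat a$ in place of $\mathsf{agr}(D)$ changes each output coordinate by at most $60\kappa^2V/J\le60\kappa^3$. If $\mathsf{agr}(D)\le0.9$, there is no other error.

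Otherwise, averaging over $\nu'$ and the value of $Y'_{\nu'}$ gives a point $y^*\in[-V,V]^n$ with
$$\sum_\nu\Pr\big[\|Y_\nu-y^*\|_\infty\le2E'\big]\ge0.9J .$$
By Hoeffding's inequality, w.o.p. more than half of the $Y_\nu$ are within $2E'$ of $y^*$, and then so is $\mathsf{med}$. It follows that w.o.p. $\|\mathsf{med}-\mathbf E[\mathsf{med}]\|_\infty\le4E'+1$.

In both cases, w.o.p.
$$\|f_k(D)-q_k(D)\|_\infty\le60\kappa^3+4E'+1=n^{o(1)}. \tag{5}$$
The error never exceeds $2V$ in any coordinate, so the exceptional event contributes negligibly to every fixed moment. This proves the first claim.

For the second claim, draw $(D,B)$ as in Lemma 8. By Markov's inequality, w.o.p. the pair $(D,B)$ is such that all the runs are within $E'$ of $B$ with overwhelming probability over their coins. For such a pair, $\mathsf{agr}(D)\ge0.95$ and $\|q_k(D)-B\|_\infty\le E'+1$. Lemma 8 now gives
$$\|F(D)-q_k(D)\|_1\ge n^{5/4-o(1)}$$
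with probability $1-o(1)$. In particular, for some fixed $D$ this holds with probability at least $1/2$. The claim follows from $\|x\|_p\ge n^{1/p-1}\|x\|_1$. ∎

Since $\|q_k(D)\|_\infty\le n^{1/4+o(1)}$, no statistically private mechanism improves by more than a factor $n^{o(1)}$ on the worst-case error of always answering zero.

**The case of SIM-CDP.** A mechanism is SIM-CDP if it is indistinguishable from a single statistically private mechanism [17]. Ours is not, since a non-uniform distinguisher can test (5). It was observed in [13] that indistinguishability from a private mechanism preserves any efficiently computable utility. This argument applies to SIM-CDP. It does not extend to IND-CDP, where the simulator may depend on the pair of databases, as [12] showed under their assumptions. Theorem 3 shows that the conclusion fails even for mean-squared error. The black-box theorem of [13] does not apply to our mechanism, which proves statements about the code of the pseudorandom generator.

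**The case of smaller dimension.** We used $n=k$ only to ensure that security with parameter $\kappa$ suffices against adversaries of size $\mathsf{poly}(k)$, and that $e^{-\Omega(\kappa)}$ is negligible in $k$. If the primitives are sub-exponentially secure, we may instead take $\kappa$ to be a large enough power of $\log k$. Theorems 2 and 3 then hold in dimension $n=2^{(\log\log k)^{O(1)}}$. This is quasi-polynomial in the dimension $O(\log k)$ covered by the impossibility result of [6].

## A Proof of Lemma 7

Let $S$ be a random $d$-subset of $[L]$. Say that a string in $\{0,1\}^S$ *matches* $y$ if it differs from $c(y)|_S$ in at most $d/10$ positions. Let $\mathcal Y$ be the set of structured $y$ that, with probability at least $1/2$ over $S$, are matched by some member of $\mathcal F_S$.

We first bound $|\mathcal Y|$. By Hoeffding's inequality, two distinct codewords differ in at most $d/5$ positions of $S$ with probability at most $e^{-d/200}\le\ell^{-5}$. Suppose $\mathcal Y$ contains $4\ell$ distinct vectors. Except with probability $8\ell^{-3}$, no string matches two of them, and then at most $\ell$ of them are matched. So the expected number matched is at most $\ell+32\ell^{-2}<2\ell$. By the definition of $\mathcal Y$ it is at least $2\ell$, a contradiction. Hence $|\mathcal Y|<4\ell$. The same union bound proves the last assertion of the lemma.

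Now fix $\alpha\in\mathcal H$ with domain $I\subseteq[L]$, where $|I|\le d+1$. Let $U$ be the union of a random $d$-subset $S$ of $[L]$ and the positions read by the verifier for $C_{I,\alpha}$ on random coins. Then $|U|\le2d$. Consider the extensions $\alpha'\in\mathcal H$ of $\alpha$ with $|\operatorname{dom}\alpha'|\le t-2d$. By the first property, each always has at least one extension in $\mathcal H$ to $\operatorname{dom}\alpha'\cup U$. Call $\alpha'$ *settled* if it has exactly one with probability at least $0.9$ over $U$.

Some $\alpha'$ is settled. To see this, draw independent copies $U_1,\dots,U_d$ of $U$. Let $X_i$ be the number of extensions of $\alpha$ in $\mathcal H$ to $I\cup U_1\cup\dots\cup U_i$. These domains have size at most $d+1+2d^2\le t-2d$. If nothing were settled, we would have $\mathbf E[X_{i+1}]\ge1.1\,\mathbf E[X_i]$. This would give $\mathbf E[X_d]\ge1.1^d>\ell$, contrary to the second property.

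Fix a settled $\alpha'$. For each position $j$, choose an extension of $\alpha'$ to $j$ in $\mathcal H$, and let $\tilde\Pi_j$ be its value at $j$. Let $\tilde c$ be the restriction of $\tilde\Pi$ to $[L]$.

Suppose $\alpha'$ has a unique extension in $\mathcal H$ to $\operatorname{dom}\alpha'\cup U$. For each $j\in U$, the chosen extension to $j$ extends further to all of $U$. So the unique extension agrees with $\tilde\Pi$ on $U$. This extension is admissible and contains $\alpha$, so the verifier accepts $\tilde\Pi$ on these coins. It also shows that $\tilde c|_S\in\mathcal F_S$.

The verifier therefore accepts with probability at least $0.9$. By Fact 1 and the perfect soundness of the NIWI proof, $\tilde c$ is within relative distance $1/100$ of $c(y)$ for a structured $y$ with $c(y)|_I=\alpha$. By Markov's inequality, $\tilde c|_S$ matches $y$ with probability at least $0.9$. So with probability at least $0.8$ it both matches $y$ and lies in $\mathcal F_S$. Thus $y\in\mathcal Y$, as required. ∎
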